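# Subquadratic Identification of Two-Input Functional Relations: Cancellative Rules with Few Examples, and a Conditional Dichotomy for Monotone, Associative and Four-Level Rules

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Akutsu, Miyano and Kuhara asked whether a network of $n$ nodes with two inputs per node can be identified in time whose exponent of $n$ is less than 2. This paper studies the question one rule at a time, over an arbitrary fixed domain. A rule is called cancellative if, after interchangeable levels are merged, any two among its two inputs and its output determine the third.

For every cancellative rule, we count the consistent input pairs of all nodes in $O(n^{2-\epsilon})$ randomized time when the number $m$ of examples is at most $\kappa\log n$. Here $\epsilon>0$ depends on the rule and on $\kappa$. If, in addition, every Latin square contained in the merged rule is a group table, the time is $\tilde O(m^2n^{2-\epsilon})$ for every $m$, and $\epsilon$ depends only on the rule. For multiplication in any finite group, abelian or not, the exponent is 1.9965.

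Under the Orthogonal Vectors hypothesis, these results give a dichotomy for monotone rules and associative rules on any fixed domain, and for all rules on at most four levels: an $n^{2-\epsilon}\mathrm{poly}(m)$ time algorithm exists if and only if the rule is cancellative. Under the Strong Exponential Time Hypothesis, no single $\epsilon$ works for all Latin squares.

**Key words:** genetic network, functional relation, Latin square, matrix multiplication, fingerprint function, fine-grained complexity.

## 1. INTRODUCTION

In a discrete model of a genetic network, the level of each gene is a function of the levels of a few other genes. Boolean networks use two levels, and qualitative models often use more (Thieffry and Thomas, 1998). Akutsu *et al.* (2000) showed that the inputs of all $n$ genes can be found from $m$ examples in $O(m^{\omega-2}n^2+mn^{\omega-1})$ time, if each gene has two inputs and the domain is fixed. Here $\omega$ is the exponent of matrix multiplication. Their algorithm computes a fingerprint for every pair of genes, so it remains quadratic however small $m$ is. Small $m$ is the case of interest: $O(\log n)$ random examples already determine a Boolean network of bounded indegree (Akutsu *et al.*, 1999). They therefore asked for an exponent of $n$ below 2.

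For the class of all Boolean functions, such an algorithm is now considered unlikely. Finding two inputs whose AND is identically zero is the Orthogonal Vectors problem, which needs essentially quadratic time under the Strong Exponential Time Hypothesis (Williams, 2005). However, this argument concerns one particular rule. It leaves the question of which rules force us to look at all pairs.

Two recent results bear on this question. Alman and Vassilevska Williams (2026) showed how to compute selected entries of a thin matrix product quickly, and obtained truly subquadratic algorithms for 3SUM and 3XOR. The exponent for integer 3SUM has since been lowered to 1.921 (arXiv:2612.10907, 2026). Majdoddin (2026), refining a classification of Bringmann *et al.* (2019), showed by exhaustive computation that every ternary Boolean relation, and every two-input function on three letters, is either truly subquadratic or as hard as Orthogonal Vectors.

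Majdoddin's algorithms require the rule to be an equation over a suitable abelian group. His classification leaves open four functions on four letters and four relations on three letters, up to symmetry. He also leaves open groups such as $\mathbb Z_8^m$.

This paper gives subquadratic algorithms that need no such equation and apply to domains of every fixed size. They rest on three ideas.

1. An instance can be split, with a gain in the exponent, unless the letters occurring in every example form a Latin square.
2. If these Latin squares are group tables, a pair that is consistent with the first few examples can take the place of a linear hash value. This step does not use commutativity.
3. For an arbitrary Latin square, the number of matching fingerprints can be recovered from a thin matrix product modulo a power of 2.

The first two ideas yield the dichotomy stated in the abstract, which decides the eight cases left open by Majdoddin. For monotone cancellative rules, such as a sum of two threshold effects, the algorithm is a plain traversal of three tries. The third idea covers every cancellative rule when $m=O(\log n)$.

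The classification is not complete for all rules and all $m$. The remaining cases are described in Section 5.

## 2. PROBLEMS AND RESULTS

### 2.1. Identification under a given rule

Let $\Sigma$ be a fixed domain of $q\ge2$ letters. A *rule* is a set $R\subseteq\Sigma^3$. A function $f:\Sigma^2\to\Sigma$ is identified with the rule $\{(s,t,f(s,t))\}$. The *counting problem* for $R$ is the following.

**INPUT:** letters $x_i(k)$ and $y_h(k)$ for $k=1,\ldots,m$, where $i$ and $h$ each range over at most $n$ values.

**OUTPUT:** for each $h$, the number of ordered pairs $(i,j)$ such that $(x_i(k),x_j(k),y_h(k))\in R$ for all $k$.

No assumption is made on how the examples are generated. A fixed collection of rules is handled by running the algorithm once for each rule. Each of our algorithms can also output a consistent pair for every $h$ that has one, at the cost of a polylogarithmic factor (Section 3.1). Thus it solves the consistency and identification problems as well.

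We use the word RAM model, and logarithms are to base 2. The notation $\tilde O$ hides powers of $\log(mn)$. "High probability" means at least $1-n^{-d}$ for any desired constant $d$.

### 2.2. Cancellative rules and subsquares

A *completion* of a letter $s$ in the first position is a pair $(t,u)$ with $(s,t,u)\in R$. Completions in the other two positions are defined likewise. Two letters in the same position are *twins* if they have the same completions. We call $R$ *cancellative* if any two letters in the same position that share a completion are twins.

Suppose that $R$ is cancellative. In each position, delete the letters without completions and merge the twins. Membership in $R$ depends only on the twin classes, so we obtain a set $L$ of triples of classes. If two triples of $L$ agree in two positions, their remaining letters share a completion and hence are equal. Thus $L$ is a *partial Latin square*: two letters in different positions lie in at most one triple.

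A *subsquare* of $L$ (or of $R$) is a triple $(S,T,U)$ of nonempty sets of letters of $L$, one for each position, with the following property. Any two letters taken from two of the sets lie in a triple of $L$ whose remaining letter is in the third set. The three sets then have the same size, called the *order* of the subsquare. The subsquare is a *group table* if $S,T,U$ can each be mapped bijectively onto a group so that its triples become the solutions of $st=u$.

**Example 1.** For Boolean AND, the first input 0 has completions $(0,0),(1,0)$, and the first input 1 has completions $(0,0),(1,1)$. Hence AND is not cancellative. XOR is cancellative and is itself a group table.

On $\Sigma=\{0,1,2\}$, let $f(s,t)=[s\ge1]+[t\ge2]$, where $[\cdot]$ is 1 if the condition holds and 0 otherwise. This rule is cancellative. After merging it becomes the addition of two bits, and all its subsquares have order 1.

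### 2.3. Results

For cancellative rules we obtain the following bounds. In each row that contains it, $\epsilon>0$ depends on the rule. In the last row it also depends on $\kappa$.

| Further assumption | Time | Type | Theorem |
|---|---|---|---|
| all subsquares have order 1 | $O(mn^{2-\epsilon})$ | deterministic | 1 |
| the rule is a group operation | $\tilde O(m^2n^{1.9965})$ | Monte Carlo | 2 |
| all subsquares are group tables | $\tilde O(m^2n^{2-\epsilon})$ | Monte Carlo | 3 |
| $m\le\kappa\log n$ | $O(n^{2-\epsilon})$ | Monte Carlo | 4 |

Theorem 5 is a conditional lower bound for all other rules, and Theorem 6 is the dichotomy. Theorem 7 shows, again conditionally, that the dependence of $\epsilon$ on the rule cannot be removed from Theorems 3 and 4.

### 2.4. Known results and hypotheses

**Fact 1** (Alman and Vassilevska Williams, 2026, Theorem 3). *Let $X$ be an $N\times\Delta$ integer matrix and $Y$ a $\Delta\times N$ integer matrix, with entries of absolute value $N^{O(1)}$.*

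*(a) If $N\ge\Delta^{18}$, then after $O(N^2/\Delta^{0.063})$ preprocessing time, any entry of $XY$ can be computed in $O(\Delta^{0.437})$ time.*

*(b) For every $\mu>0$ there is $\nu>0$ such that, if $\Delta\le N^{0.1}$, then after $O(N^2/\Delta^{\nu})$ preprocessing time, any entry can be computed in $O(\Delta^{\mu})$ time.*

**Fact 2** (Kane and Tao, 2017, Remarks 4 and 9). *Let $A,B,C\subseteq\{0,1\}^m$ have size at most $n$, and let addition be over the integers. At most $n^{1.726}$ triples in $A\times B\times C$ satisfy $a+b=c$. At most $n^{\log 6}$ quadruples in $A\times B\times A\times B$ satisfy $a+b=a'+b'$.*

The following hypotheses, both for randomized algorithms, are used only for lower bounds.

The *Orthogonal Vectors hypothesis* (OVH) concerns two sets of $n$ vectors in $\{0,1\}^{\kappa\log n}$. It states that for every $\epsilon>0$ there is $\kappa$ for which the existence of an orthogonal pair, one vector from each set, cannot be decided in $O(n^{2-\epsilon})$ time.

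We use the *Strong Exponential Time Hypothesis* (SETH) in its sparse form (Impagliazzo *et al.*, 2001). It states that for every $\delta>0$ there are $w$ and $d$ for which satisfiability of $w$-CNF formulas with $N$ variables and at most $dN$ clauses cannot be decided in $O(2^{(1-\delta)N})$ time. SETH implies OVH (Williams, 2005).

## 3. ALGORITHMS FOR CANCELLATIVE RULES

### 3.1. Preprocessing

We regard each node as a string of length $m$, and we work with three lists $A,B,C$ of at most $n$ strings. A *solution* is a triple $(a,b,c)\in A\times B\times C$ that obeys the rule in every example. The task is to count the solutions containing each $c$. The counting problem is the case $A=B$.

Discard every string that contains a letter without completions, and replace the letters by their twin classes. The rule is now the partial Latin square $L$.

Repeated strings of $C$ need to be processed only once. Let $A_i$ be the set of strings whose multiplicity in $A$ has bit $i$ equal to 1, and define $B_j$ likewise. The required count is the sum over $i,j$ of $2^{i+j}$ times the count for $(A_i,B_j,C)$. At the cost of a factor $O(\log^2n)$, we may therefore assume that $A,B,C$ are sets.

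We will use the following standard sampling step twice. Suppose that a set contains $r\ge1$ wanted elements, and keep each element independently with probability $2^{-i}$. If $1/4<r2^{-i}\le1/2$, then exactly one wanted element is kept with probability

$$r2^{-i}(1-2^{-i})^{r-1}\ge 1/8. \tag{1}$$

For a fixed $c$, each $a$ lies in at most one solution. To find a solution, sample $A$ as above. If one solution survives, the index of its string $a$ is obtained by counting once for each bit of the index, keeping only the strings for which that bit is 1. The string $b$ is then determined, and the triple can be checked. Trying all $O(\log n)$ values of $i$, each $O(\log n)$ times, finds a solution for every solvable $c$ with high probability.

### 3.2. A splitting lemma

The next lemma is a stability statement for Young's convolution inequality on a partial Latin square. Fournier (1977) showed that, on groups, subgroups are what prevents an improvement of the constant in that inequality. Kane and Tao (2017) improved its exponents for disjoint unions. Here we also need to handle distributions that are very close to a subsquare. A *box* is a product of three nonempty sets of letters.

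**Lemma 1.** *For every partial Latin square $L$ there is a rational $p$ with $0.6663\le p<2/3$ and the following property. Let $\alpha,\beta,\gamma$ be probability distributions on the letters of the three positions, whose supports $(S_0,T_0,U_0)$ do not form a subsquare. Then the triples of $L$ in $S_0\times T_0\times U_0$ can be covered by $O(1)$ disjoint boxes $S\times T\times U$, each a proper subset of $S_0\times T_0\times U_0$, such that*

$$\sum_{S\times T\times U}\big(\alpha(S)\beta(T)\gamma(U)\big)^p\le1. \tag{2}$$

**Proof.** For arbitrary distributions let

$$\Phi_p(\alpha,\beta,\gamma)=\sum_{(s,t,u)\in L}(\alpha_s\beta_t\gamma_u)^p .$$

Each pair of letters lies in at most one triple. By the inequality of arithmetic and geometric means,

$$\Phi_{2/3}\le\frac13\sum_{(s,t,u)\in L}(\alpha_s\beta_t+\beta_t\gamma_u+\gamma_u\alpha_s)\le1 .$$

Suppose that $\Phi_{2/3}=1$. Equality on the right means that any two letters of positive mass, in different positions, lie in a triple. Equality on the left means that the three products of that triple are equal, so its remaining letter has positive mass too. Hence the supports form a subsquare.

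Call $(\alpha,\beta,\gamma)$ *near* a subsquare if all letters of the subsquare have positive mass, and each distribution has mass less than $10^{-5}$ outside it. The triples of distributions that are near no subsquare form a compact set, on which $\Phi_{2/3}<1$. The function $\Phi_p$ is jointly continuous in $p>0$ and the distributions. We can therefore choose a rational $p\in[0.6663,2/3)$ with $\Phi_p\le1$ on this set.

If the given distributions are near no subsquare, take one singleton box for each triple of $L$ in the supports. Then (2) is the inequality $\Phi_p\le1$. Each box is a proper subset, since otherwise the supports would form a subsquare of order 1.

Suppose instead that they are near a subsquare $(S,T,U)$. Let $\bar S=S_0\setminus S$, and define $\bar T,\bar U$ likewise. Let $\eta$ be the largest of $\alpha(\bar S),\beta(\bar T),\gamma(\bar U)$. Then $0<\eta<10^{-5}$, because the supports do not form a subsquare.

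A triple of $L$ with two letters in the subsquare has all three in it. So we may use the nonempty sets among

$$S\times T\times U,\quad \bar S\times\bar T\times U,\quad \bar S\times T\times\bar U,\quad S\times\bar T\times\bar U,\quad \bar S\times\bar T\times\bar U .$$

They are disjoint proper subsets, and the left side of (2) is at most

$$(1-\eta)^p+4\eta^{2p}\le1-0.6\eta+4\eta^{1.2}\le1-0.6\eta+0.4\eta<1. \qquad ■$$

Define the *weight* of an instance to be $(|A||B||C|)^p$. Call a nonempty instance *closed* if, for every example $k$, the letters occurring at $k$ in $A$, $B$ and $C$ form a subsquare.

An instance that is not closed can be *split* as follows. Choose an example $k$ where the condition fails, and apply Lemma 1 to the frequencies of the letters at $k$. For each box, make a child instance from the strings whose letter at $k$ lies in the corresponding side of the box. Splitting has three properties.

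- **(S1)** Every solution belongs to exactly one child.
- **(S2)** The weights of the children sum to at most the weight of the parent.
- **(S3)** Repeated splitting has depth at most $3qm$, since each child loses a letter in some position of some example.

### 3.3. An algorithm without matrix multiplication

Assume that all subsquares have order 1. A closed instance then consists of three single strings, which form a solution, and it has weight 1. Split repeatedly until all instances are closed. By (S1) and (S2), every instance with sets of size at most $n$ has at most $n^{3p}$ solutions. This bound does not depend on $m$.

The algorithm itself does no splitting.

1. Construct tries for $A$, $B$ and $C$.
2. Start at the triple of roots. From each triple of nodes, follow every $(s,t,u)\in L$ for which the three edges exist.
3. At a triple of leaves $(a,b,c)$, add the product of the multiplicities of $a$ and $b$ to the count of $c$.

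The triples visited at depth $k$ are the solutions for the three sets of prefixes of length $k$. Hence there are at most $n^{3p}$ of them, and each costs constant time. Multiplicities are handled in Step 3, so no logarithmic factor arises. Bounding every intermediate result by the extremal output size is the principle behind worst-case optimal joins (Ngo *et al.*, 2018).

**Theorem 1.** *If $R$ is cancellative and all its subsquares have order 1, the counting problem can be solved deterministically in $O(mn^{2-\epsilon})$ time, for some $\epsilon>0$ depending on $R$.*

Fact 2 gives explicit exponents in two cases. For the sum of two bits, let $r(c)$ be the number of pairs with $a+b=c$. Then

$$\sum_{c\in C}r(c)\le\Big(n\sum_c r(c)^2\Big)^{1/2}\le n^{(1+\log6)/2}\le n^{1.793}.$$

**Corollary 1.** *The same algorithm takes $O(mn^{1.793})$ time for the sum of two threshold functions, $f(s,t)=[s\ge\theta_1]+[t\ge\theta_2]$. It takes $O(mn^{1.726})$ time for the OR of two inputs that are never active together, $R=\{(0,0,0),(1,0,1),(0,1,1)\}$.*

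A subsquare of order $r\ge2$ gives instances with $n=r^m$ strings and $n^2$ solutions. For such rules we must count solutions without visiting them.

### 3.4. Reduction to small blocks

The following lemma plays the role of the division into sorted groups in 3SUM algorithms (Grønlund and Pettie, 2018). Tries were used for a similar purpose in 3XOR by Dietzfelbinger *et al.* (2018).

**Lemma 2.** *Let $1\le g\le n$. In $\tilde O(m^2n^2/g)$ time, one can partition each of $A$ and $B$ into at most $2qmn/g$ blocks of size at most $g$, and list $O(mn^2/g)$ distinct queries $(A',B',c)$, where $A',B'$ are blocks and $c\in C$. Every solution $(a,b,c)$ has $a\in A'$ and $b\in B'$ for exactly one query $(A',B',c)$.*

**Proof.** For each $a\in A$, take its shortest prefix that is shared by at most $g$ strings of $A$. The strings with this prefix form a block. At each depth of the trie, at most $n/g$ nodes have more than $g$ strings below them. So there are at most $1+qmn/g\le 2qmn/g$ blocks. No block prefix extends another. Treat $B$ in the same way.

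Fix $c$ and a block prefix $v$ of $A$. For each $k\le|v|$, at most one letter $t$ satisfies $(v(k),t,c(k))\in L$. Follow these letters in the trie of $B$ for as long as they exist. If a block prefix of $B$ is reached, record the two blocks together with $c$. Repeat with the roles of $A$ and $B$ exchanged, and remove duplicates.

Each choice of $c$ and a block costs $O(m)$ time and gives at most one query. For any solution, its two blocks are recorded when we start from the one with the longer prefix, or from either one if the lengths are equal. ■

It remains to count the solutions of each query in time polynomially smaller than $g$.

### 3.5. An algorithm for groups

In this subsection, example $k$ has its own group $G_k$ of order at most $q$. A solution satisfies $ab=c$, where strings are multiplied letter by letter. Put

$$g=\lfloor n^{1/36}/4\rfloor,\qquad \Delta=16g^2\le n^{1/18}.$$

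We may assume $g\ge1$, since bounded $n$ is handled by exhaustive search. We first adapt Fact 1 to the comparison of short lists.

**Lemma 3.** *Suppose that each of $n$ rows and $n$ columns has a list of at most $g$ integer labels of $O(\log n)$ bits, possibly with repetitions. After $\tilde O(n^2/g^{0.126})$ preprocessing time, the following can be done for any row and column in $\tilde O(g^{0.874})$ time: count the pairs of entries, one from each list, with equal labels, and return such a pair if one exists. All answers are correct with probability at least $1-(mn)^{-d}$, for any desired constant $d$.*

**Proof.** Hash the distinct labels independently and uniformly into $\{1,\ldots,\Delta\}$. Let $X_{i,v}$ be the number of entries of row $i$ with hash value $v$, and define $Y_{v,j}$ likewise for column $j$.

Then $(XY)_{i,j}$ is at least the required count. It is equal to that count unless two different labels, one from each list, collide. This has probability at most $g^2/\Delta=1/16$. We take the minimum over $O(\log(mn))$ independent trials.

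To find a pair, sample the row entries as in (1), where an entry is wanted if its label occurs in column $j$. Let $X'_{i,v}$ be the sum of the list positions, numbered from 1, of the kept entries with hash value $v$. Let $Y'_{v,j}=[Y_{v,j}>0]$.

If there is no collision and exactly one wanted entry is kept, then $(X'Y')_{i,j}$ is its position. We verify it and find a partner by binary search in the sorted list of column $j$. For a suitable sampling rate, this succeeds with probability at least $1/10$. We try every rate $O(\log(mn))$ times.

Fact 1(a), applied to these polylogarithmically many products, gives the time bounds. A union bound over the $n^2$ choices of row and column gives the probability. ■

Now we define the labels. They use a noncommutative form of the rearrangement of Fredman (1976), which Chan *et al.* (2022) used to reduce real 3SUM to triangle counting.

Fix an example $k$ and an element $z\in G_k$. Let $\hat z$ be the string with $z$ at $k$ and the identity elsewhere. For each such pair $(k,z)$, build the structure of Lemma 3 with the following lists.

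- Row $a'\in A$ has one entry for each $a$ in the block of $a'$. Its label is the length-$k$ prefix of $(a')^{-1}a$.
- Column $b'\in B$ has one entry for each $b$ in the block of $b'$. Its label is the length-$k$ prefix of $\hat z\,b'b^{-1}$.

The labels are converted to integers by sorting. The entries $a$ and $b$ have equal labels exactly when

$$ab\ \text{ and }\ a'\hat z\,b'\ \text{ agree in the first $k$ examples.} \tag{3}$$

A query $(A',B',c)$ is answered as follows.

1. Choose any pair $(a',b')\in A'\times B'$.
2. For $k=1,\ldots,m$, let $z=a'(k)^{-1}c(k)\,b'(k)^{-1}$, and look up row $a'$ and column $b'$ in the structure for $(k,z)$. If the count is 0, return 0. Otherwise replace $(a',b')$ by the returned pair.
3. Return the count obtained for $k=m$.

Before round $k$, the product $a'b'$ agrees with $c$ in the first $k-1$ examples. By the choice of $z$, the product $a'\hat z\,b'$ agrees with $c$ in the first $k$ examples. By (3), round $k$ therefore counts exactly the pairs of $A'\times B'$ that are consistent with $c$ in the first $k$ examples. This maintains the invariant and proves correctness. The adaptive choice of lookups is harmless, because Lemma 3 guarantees all answers simultaneously.

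There are at most $qm$ structures, and their labels take $\tilde O(m^2ng)$ time to compute. There are $O(mn^2/g)$ queries, each with at most $m$ rounds. The total time is

$$\tilde O\big(m^2ng+mn^2/g^{0.126}+m^2(n^2/g)\,g^{0.874}\big)=\tilde O\big(m^2n^{2-0.126/36}\big).$$

**Theorem 2.** *If the rule in each example is multiplication in a group of order at most $q$, not necessarily abelian, the counting problem can be solved in $\tilde O(m^2n^{1.9965})$ time with high probability.*

### 3.6. An algorithm for rules whose subsquares are group tables

Assume that every subsquare of $L$ is a group table. The square $L$ as a whole need not be contained in any group table. However, a closed instance becomes an instance of Theorem 2 after its letters are renamed in each example.

Consider an instance whose sets have sizes $1\le n_1\le n_2\le n_3$. Put $P=n_1n_2n_3$, so that its weight is $P^p$. We process it recursively, using the first of the following steps that applies.

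1. If $n_1n_2\le P^p$, enumerate all pairs from the two smaller sets. Each pair determines at most one third string, which is looked up in a trie of the largest set.
2. If the instance is closed, apply Theorem 2.
3. Split the instance, process the children, and add their counts.

Correctness follows from (S1). For the running time, note that whenever Step 1 does not apply,

$$n_3=\frac{P}{n_1n_2}<P^{1-p}\le P^p .$$

The enumeration in Step 1 costs $O(mP^p)$. Testing for closedness, splitting, and constructing the sets and tries of the $O(1)$ children cost $O(mn_3)\le O(mP^p)$. The tries of the original instance cost $O(mn)$. Step 2 costs $\tilde O(m^2n_3^{1.9965})\le\tilde O(m^2P^p)$, because $1.9965(1-p)\le p$ for $p\ge0.6663$.

By (S2), the weights at any one depth sum to at most $n^{3p}$, and so do the weights of all the leaves. With (S3), the total time is $\tilde O(m^2n^{3p})$. There are at most $n^2$ leaves. In each call to Theorem 2 we use $O(\log(mn))$ trials, where $n$ is the original size, so that all calls succeed with high probability.

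**Theorem 3.** *If $R$ is cancellative and all its subsquares are group tables, the counting problem can be solved in $\tilde O(m^2n^{2-\epsilon})$ time with high probability, for some $\epsilon>0$ depending on $R$.*

### 3.7. An algorithm for every cancellative rule with few examples

Now let $L$ be arbitrary, and let $m\le\kappa\log n$ for a constant $\kappa\ge1$. Write $s\circ t=u$ if $(s,t,u)\in L$, and $s\circ t=\bot$ if there is no such $u$. Extend $\circ$ to strings letter by letter. No string of $C$ contains $\bot$.

As Akutsu *et al.* (2000) did, we compare fingerprints of $a\circ b$ and $c$. However, we never compute the fingerprint of an individual pair. Instead we use an expansion in the style of the polynomial method (Abboud *et al.*, 2015; Chan and Williams, 2016). We also divide the fingerprint of $c$ between rows and columns, as is done for linear hash values by Kopelowitz *et al.* (2016).

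Put

$$\theta=\frac1{40q\kappa},\qquad \delta=\frac1{50\log(2/\theta^2)} .$$

Let $g$ be the power of 2 with $n^\delta\le g<2n^\delta$, and let $r=2\log g+4$, so that $2^r=16g^2$. For each example $k$ and each output letter $u$, including $\bot$, choose $\rho_k(u)\in\mathbb F_2^r$ independently and uniformly. Define

$$F(c)=\sum_{k=1}^m\rho_k(c(k)).$$

Two different strings have the same fingerprint with probability $2^{-r}$.

For a query $(A',B',c)$ of Lemma 2, let $K$ be the number of pairs in $A'\times B'$ with $F(a\circ b)=F(c)$. Then $K$ is at least the required count, with equality with probability at least $15/16$. Taking the minimum over $O(\log n)$ independent fingerprints answers all queries with high probability. So it suffices to compute $K$.

For $\lambda\in\mathbb F_2^r$, let $e_{\lambda,k}(s,t)=\lambda\cdot\rho_k(s\circ t)$, regarded as the integer 0 or 1. Orthogonality of characters gives

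$$2^rK=\sum_{\lambda}(-1)^{\lambda\cdot F(c)}\sum_{a\in A'}\sum_{b\in B'}\ \prod_{k=1}^m\big(1-2e_{\lambda,k}(a(k),b(k))\big).$$

Expand the product as

$$\sum_{J\subseteq\{1,\ldots,m\}}(-2)^{|J|}\prod_{k\in J}e_{\lambda,k}(a(k),b(k)).$$

Since $0\le K\le g^2<2^r$, the residue of $2^rK$ modulo $2^{2r}$ determines $K$. All terms with $|J|\ge2r$ vanish modulo $2^{2r}$.

The remaining terms form a thin matrix product. Its inner index is $(\lambda,J,\sigma)$, where $|J|<2r$ and $\sigma$ assigns a letter to each $k\in J$. Divide $\lambda$ into halves $\lambda',\lambda''$. For $\phi',\phi''\in\mathbb F_2^{r/2}$, define

$$X_{(A',\phi'),(\lambda,J,\sigma)}=(-1)^{\lambda'\cdot\phi'}\,\big|\{a\in A': a(k)=\sigma(k)\text{ for all }k\in J\}\big|,$$

$$Y_{(\lambda,J,\sigma),(B',\phi'')}=(-1)^{\lambda''\cdot\phi''}(-2)^{|J|}\sum_{b\in B'}\prod_{k\in J}e_{\lambda,k}(\sigma(k),b(k)).$$

If $F(c)=(\phi',\phi'')$, then

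$$(XY)_{(A',\phi'),(B',\phi'')}\equiv2^rK\pmod{2^{2r}} .$$

Thus each query needs a single entry of $XY$.

We now bound the dimensions. There are at most $(2qmn/g)\cdot2^{r/2}=8qmn$ rows, and the same bound holds for columns. Pad both to $N=8qmn$. Since $r\le2\delta\log n+6$, the inner dimension is at most

$$2^r\sum_{j<2r}\binom mj q^j\le2^r\theta^{-2r}(1+\theta q)^m\le(2/\theta^2)^r\,\mathrm e^{(\log n)/40}=O(n^{0.08}).$$

For large $n$, pad it to $\Delta=\lfloor n^{0.1}\rfloor$. The entries are polynomially bounded, and the matrices can be written down in $\tilde O(N\Delta g)=\tilde O(n^{1.1+\delta})$ time.

Apply Fact 1(b) with $\mu=5\delta$. Preprocessing takes $\tilde O(n^{2-\nu/10})$ time. Each of the $\tilde O(n^{2-\delta})$ queries takes $O(n^{\delta/2})$ time. All these costs are polynomially below $n^2$.

**Theorem 4.** *For every cancellative rule $R$ and every constant $\kappa$, there is $\epsilon>0$ such that the counting problem with $m\le\kappa\log n$ can be solved in $O(n^{2-\epsilon})$ time with high probability.*

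If a small error is allowed, the restriction on $m$ can be dropped. Sample $O(\eta^{-1}\log n)$ examples independently. By a union bound over the $n^3$ triples, with high probability no triple that violates more than $\eta m$ examples is consistent with the sample.

**Corollary 2.** *Fix a cancellative rule and $\eta>0$. There is $\epsilon>0$ such that, for any $m$, the following can be done in $O(mn+n^{2-\epsilon})$ time with high probability: for each node that has a consistent pair, find a pair that violates at most $\eta m$ examples.*

### 3.8. Extension to $D>2$

All arguments above allow the rule to vary with the example within a fixed finite family. In Lemma 1 we take the largest $p$ needed by the family.

For a function of $D$ inputs, enumerate the $n^{D-2}$ choices of the last $D-2$ input nodes. Each choice leaves a two-input rule in each example.

**Corollary 3.** *Let $f:\Sigma^D\to\Sigma$ be fixed, and suppose that every assignment to its last $D-2$ inputs leaves a cancellative rule. If $m\le\kappa\log n$, the consistent $D$-tuples of all nodes can be counted in $O(n^{D-\epsilon})$ time with high probability, where $\epsilon>0$ depends on $f$ and $\kappa$. If all subsquares of these rules are group tables, $\tilde O(m^2n^{D-\epsilon})$ time suffices for every $m$, where $\epsilon>0$ depends only on $f$.*

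## 4. LOWER BOUNDS AND A DICHOTOMY

### 4.1. Rules that are not cancellative

The next reduction uses one-coordinate gadgets of the kind used by Bringmann *et al.* (2019) and Majdoddin (2026). We include it to show that failure of cancellativity always provides such a gadget.

**Theorem 5.** *Assume OVH, and let $R$ be a rule that is not cancellative. For every $\epsilon>0$ there is $\kappa$ such that the counting problem with $m\le\kappa\log n$ has no $O(n^{2-\epsilon})$ time algorithm. In particular, it has no $n^{2-\epsilon}\mathrm{poly}(m)$ time algorithm for any $\epsilon>0$.*

**Proof.** We first reduce the three-list problem to the counting problem. Let $M(A,B)$ be the vector of counts for a given list $C$. Three calls to the counting problem give

$$M(A\cup B,A\cup B)-M(A,A)-M(B,B)=M(A,B)+M(B,A),$$

where the union keeps multiplicities. If $R$ is symmetric in its first two positions, the right side is $2M(A,B)$. Otherwise choose $(s,t,u)\in R$ with $(t,s,u)\notin R$, and append $s,t,u$ to all strings of $A,B,C$, respectively. This preserves $M(A,B)$ and makes $M(B,A)=0$.

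It now suffices to show that detecting a solution in three lists is hard. This question treats the positions symmetrically, so assume that cancellativity fails in the first position. Then there are letters $s_0,s_1$ and pairs $(t_0,u_0),(t_1,u_1)$ such that

$$(s_i,t_j,u_j)\in R\iff(i,j)\ne(1,1). \tag{4}$$

Choose them so that the two pairs differ in as few entries as possible.

Suppose that the pairs differ in both entries. We claim that $(s_0,t_0,u_1)\notin R$. Otherwise the pair $(t_0,u_1)$ could replace $(t_0,u_0)$ in (4) if $(s_1,t_0,u_1)\in R$, and could replace $(t_1,u_1)$ if not. Either replacement contradicts minimality. In the same way, $(s_0,t_1,u_0)\notin R$.

Take an Orthogonal Vectors instance of dimension $d$. For each vector $v$ of the first set, put the string $s_{v(1)}\cdots s_{v(d)}$ followed by $d$ copies of $s_0$ into $A$. For each vector $w$ of the second set, put $t_{w(1)}\cdots t_{w(d)}$ written twice into $B$, and $u_{w(1)}\cdots u_{w(d)}$ written twice into $C$.

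If the pairs differ in both entries, the last $d$ examples force $b$ and $c$ to come from the same $w$. If they differ in one entry, all strings in one of $B,C$ are equal, so we may again regard $b$ and $c$ as coming from the same $w$. By (4), a solution exists exactly when some $v$ and $w$ are orthogonal. ■

### 4.2. A dichotomy

Call a function *monotone* if, for some linear order on $\Sigma$, it is nondecreasing or nonincreasing in each input. This describes a gene whose two inputs each act as an activator or an inhibitor.

**Lemma 4.** *Let $R$ be cancellative.*

*(a) If $R$ is a monotone function, all its subsquares have order 1.*

*(b) If $R$ is an associative function, all its subsquares are group tables.*

*(c) If $q\le4$, all its subsquares are group tables.*

**Proof.** For a function, different output letters have no common completion, so no output letters are merged. In (a) and (b), we describe a subsquare $(S,T,U)$ by choosing a representative of each input class.

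(a) Let $t$ be the smallest element of $T$. For each $s\in S$, the map $f(s,\cdot)$ is a monotone bijection from $T$ to $U$, in a direction independent of $s$. Hence $f(s,t)$ is the same extreme element of $U$ for all $s\in S$. It follows that $|S|=1$.

(b) Write $f$ as multiplication, and let $e$ be an idempotent. The letters $s$ and $se$ share the completion $(e,se)$, so they are twins. Thus $set=st$ for all $s,t$.

As $\Sigma$ is finite, there is $w\ge2$ such that $x^w$ is idempotent for every $x$. Fix $s_0\in S$ and $t_0\in T$. For all $s\in S$ and $t\in T$,

$$st=s(t_0s_0)^wt=(st_0)(s_0t_0)^{w-1}(s_0t). \tag{5}$$

The maps $s\mapsto st_0$ and $t\mapsto s_0t$ are bijections onto $U$. By (5), they turn the subsquare into the table of the operation $u*v=u(s_0t_0)^{w-1}v$ on $U$. This operation is associative and its table is a Latin square. Hence it is a group operation.

(c) Every Latin square of order at most 4 is a group table after its rows, columns and symbols are renamed (Dénes and Keedwell, 1974). ■

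Combining Lemma 4 with Theorems 1, 3 and 5 gives the dichotomy.

**Theorem 6.** *Let $R$ be a monotone function or an associative function on any fixed domain, or an arbitrary rule on at most four letters.*

- *If $R$ is cancellative, the counting problem can be solved in $\tilde O(m^2n^{2-\epsilon})$ time with high probability, for some $\epsilon>0$ depending on $R$. In the monotone case, deterministic $O(mn^{2-\epsilon})$ time suffices.*
- *If $R$ is not cancellative, the counting problem has no $n^{2-\epsilon}\mathrm{poly}(m)$ time algorithm for any $\epsilon>0$, unless OVH fails.*

### 4.3. Dependence of the exponent on the rule

Theorem 2 has the same exponent for all groups. A Latin square contains no gadget of the form (4), so one might expect a common exponent for all Latin squares too. The following construction rules this out under SETH.

Fix $w$, and let $\Sigma=\mathbb F_2^w\times\mathbb F_2^w\times\mathbb F_2$. Define

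$$(s',s'',\sigma)\circ(t',t'',\tau)=\big(s'+t',\ s''+t'',\ \sigma+\tau+[s'=0\text{ and }t''=0]\big).$$

The result and either operand determine the first two components of the other operand, and then its third component. So $\circ$ is a Latin square.

Take a $w$-CNF formula with $N$ variables, $N$ even, and $m\le dN$ clauses. Write an assignment as $(x,y)$ with $x,y\in\mathbb F_2^{N/2}$. Let $P_k(x)\in\mathbb F_2^w$ list the truth values of the literals of clause $k$ that belong to the first half, padded with zeros. Define $Q_k(y)$ likewise for the second half. Clause $k$ is false exactly when $P_k(x)=0$ and $Q_k(y)=0$.

The map $E_k(x)=(P_k(x),Q_k(x))$ is affine. Hence

$$E_k(x)+E_k(y)=E_k(x+y)+E_k(0).$$

For all $x,z\in\mathbb F_2^{N/2}$, define an input string $a_x$ and an output string $c_z$ by

$$a_x(k)=(E_k(x),0),\qquad c_z(k)=(E_k(z)+E_k(0),0).$$

If $a_x\circ a_y=c_z$, the last components show that $(x,y)$ satisfies every clause. Conversely, if $(x,y)$ satisfies the formula, then $a_x\circ a_y=c_{x+y}$.

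Here $n=2^{N/2}$ and $m\le2d\log n$. An $O(n^{2-\epsilon})$ time algorithm with $\epsilon<1$ would therefore decide satisfiability in $O(2^{(1-\epsilon/2)N})$ time.

The same reduction works if we drop the last component and use the addition table of $\mathbb F_2^{2w}$ with the cells satisfying $s'=0$ and $t''=0$ deleted. Every subsquare of this partial table is a group table. Indeed, after translating so that $0\in S$ and $0\in T$, we have $S=T=U$ and $S+S=S$.

**Theorem 7.** *Assume SETH. For every $\epsilon>0$ there are a Latin square and a constant $\kappa$ such that, for $m\le\kappa\log n$, no $O(n^{2-\epsilon})$ time algorithm decides whether some node has a consistent pair. The same statement holds with a rule satisfying the assumptions of Theorem 3 in place of the Latin square.*

## 5. CONCLUDING REMARKS

We have shown that, for a given rule on a fixed domain, the exponent of $n$ can be brought below 2 whenever the rule is cancellative and the number of examples is logarithmic. For monotone rules, associative rules and rules on at most four levels, cancellativity is, under OVH, exactly the condition for an $n^{2-\epsilon}\mathrm{poly}(m)$ time algorithm.

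Two cases remain unresolved.

The first concerns cancellative rules with a subsquare that is not a group table, which requires at least five letters. The saving in Theorem 4 depends on $\kappa$, and we do not know whether it can be made independent of $\kappa$. A bound of the form $n^{2-\epsilon}\mathrm{poly}(m)$ for each such rule would extend Theorem 6 to all rules.

The second concerns rules that are not cancellative when $\kappa$ is fixed. Theorem 5 does not exclude a saving that shrinks as $\kappa$ grows. In particular, we have not obtained a subquadratic algorithm for Boolean networks with AND nodes and $O(\log n)$ arbitrary examples.

The algorithms that use Fact 1 are of theoretical interest only. The algorithm of Theorem 1 needs only three tries, and it covers every monotone cancellative rule.
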